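\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm,geometry,setspace,sectsty,natbib,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\sectionfont{\fontsize{14}{13}\selectfont\centering}
\subsectionfont{\fontsize{12}{13}\selectfont\centering}
\newcommand{\hh}{\boldsymbol{h}}

\title{On the Information Cost of Dominance \\ in Stable Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\onehalfspacing
\maketitle

\begin{abstract}
\noindent Dynamic admission procedures shorten students' reports by telling them which schools are out of reach. We ask whether this saving is compatible with stability and dominant strategies, in markets with $n$ students and $n$ one-seat schools whose priorities are public. If the schools disagree on a constant fraction of student pairs, as they do under almost all priorities, then every stable gradual mechanism in which truth-telling is dominant needs $\Omega(n^2)$ bits in the worst case. This is within a logarithmic factor of the direct mechanism. The bound allows private messages and, with dominance understood as stochastic dominance, hidden randomization. It also holds when all schools share one ranking except for two that favor the bottom two students over the top two, although $O(n\log n)$ bits then suffice for ex-post incentive compatibility. Two is the exact threshold: with one exceptional school, whatever its priority, $O(n\log n)$ bits suffice in dominant strategies.

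\vspace{0.15in}
\noindent\textbf{Keywords:} gradual mechanism, deferred acceptance, dominant strategy, reaction-proofness, communication complexity, privacy
\end{abstract}

\newpage

\section{Introduction}

When all schools rank students by the same exam, a stable matching takes little communication. Students arrive in order of their scores, see the remaining vacancies, and name one school each. Truth-telling is dominant in this procedure. With other priorities, the standard solution is to collect complete rankings and run the deferred acceptance algorithm (DA) of \cite{GS}. Iterative versions of DA avoid long lists by telling students what is out of reach, but truth-telling in them is in general only an equilibrium \citep{BH22,BH24}.

\cite{WZ} identify the obstacle: an agent who learns something about another agent's report can \textit{react} to it. Suppose that all schools use the exam except for two, which favor the students at the bottom and are tentatively held by the two students at the top. A student $k$ in the middle chooses between schools $y$ and $w$, and a later student $i$ sees which one remains. Student $i$ cannot displace $k$ directly. She can, however, take a seat wanted by a bottom student. That student moves to an exceptional school and dislodges a top student, who takes $w$. The chain continues through the other exceptional school, and the other top student takes $y$. If $i$ starts this chain only when she sees that $k$ chose $y$, then $k$ should choose $w$ even if she prefers $y$.

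Wang and Zheng characterize the \textit{gradual mechanisms} in which no reaction is harmful, and they ask how much room this leaves for dynamic design. They answer the question in the extreme case where no agent can ever learn anything. DA is not such a case. For instance, the administrator may ask for a student's next choice only after a rejection, which gives nobody anything to react to \citep[see][]{MZ}. That procedure can take on the order of $n^2$ questions in a market of size $n$. The question for a designer is whether some better scheme of questions and messages can ask for substantially less. We show that for almost all priorities, and for some that differ from a common ranking at just two seats, none can.

Section \ref{secframe} sets up the model, Section \ref{secbound} develops the lower bound, Section \ref{secapp} applies it, and Section \ref{seccon} concludes. Proofs are in the appendix. The remainder of the introduction outlines the argument and the applications and relates them to earlier work.

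\vspace{5mm}
\noindent\textit{Outline of the lower bound.}
There are $n$ students and $n$ schools with one seat each, and priorities are public. The administrator may send private messages and randomize in secret. We say that priorities contain a \textit{wide double cycle} if two students outrank two others at two schools, while ranking far below them at a constant fraction of the schools. Theorem \ref{theomain} states that every stable gradual mechanism with dominant truth-telling then needs $\Omega(n^2)$ bits. The direct mechanism needs $O(n^2\log n)$. The bound also concerns privacy: the administrator learns $\Omega(n^2)$ bits under a distribution of preferences for which the matching itself takes at most $n$ values.

In the hard instances, the administrator needs to know from each of many applicants whether she wants one particular open school. Asking directly would reveal which school is open. At the realized profile this may appear harmless. But a top student's second choice determines who is hurt when an applicant starts a rejection chain, and the top student's own incentives require that this second choice be hidden. Hence the administrator cannot disclose information just in the cases where disclosure is harmless. We use this to show that an applicant's questions cannot be tailored to the open school, not even indirectly through other applicants' answers. A typical applicant must then report on a constant fraction of all schools.

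\vspace{5mm}
\noindent\textit{Comparison with earlier lower bounds.}
\cite{Segal} and \cite{GNOR} prove quadratic lower bounds for stable matching without regard to incentives. Their bounds require the preferences of both sides to be private. With public priorities the DA outcome can be verified with $n\,\mathrm{polylog}(n)$ bits \citep{GT}, and in our leading example it can also be computed with $O(n\log n)$ bits. The quadratic cost there is due to dominance alone.

The communication cost of incentives was introduced by \cite{FS}. \cite{RSTWZ} give the first exponential separation between ex-post and dominant strategy implementation, using a two-player auction domain built for the purpose. Their model allows hidden moves, and our use of two blocks of schools echoes their use of two copies of an index problem. \cite{DRV} and \cite{Qiu} obtain separations in standard auction domains when all messages are public, and the former leave private channels for future work. Our separation concerns the standard matching rule on its full preference domain, involves no transfers, and survives both private channels and hidden randomization.

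\vspace{5mm}
\noindent\textit{Sketch of applications.}
We first consider a common ranking with $c$ exceptional schools, as when a few seats are reserved for disadvantaged students. A \textit{vacancy mechanism} shows each student the schools left vacant by those above her and asks her to name at most $2c+1$ options. It implements DA and is ex-post incentive compatible for every $c$. For $c=1$, truth-telling in it is dominant. For $c=2$, dominance can force every stable mechanism to use about $n^2/32$ bits (Theorem \ref{theothreshold}). The second reserved seat thus raises the burden per student from logarithmic to linear. We then show that wide double cycles are present in large markets whenever schools disagree on a constant fraction of student pairs, and hence under almost all priorities (Theorem \ref{theodiverse}).

\vspace{5mm}
\noindent\textit{Other related literature.}
\cite{AG} show that stable matching cannot in general be made obviously strategy-proof in the sense of \cite{Li}, and \cite{Thomas} classifies the priorities for which it can. We ask only for weak dominance, which is always attainable, and measure its cost. A double cycle is a cycle of \cite{Ergin} with each endpoint replaced by a pair of students. \cite{ABKS} find stable matchings with little communication under distributional assumptions on preferences. Our privacy interpretation follows \cite{HH}, who object to eliciting information that does not affect the outcome.

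\section{Framework}
\label{secframe}

\subsection{Environments}

There is a set $N$ of $n$ students and a set $O$ of $n$ schools, each with one seat. Each school $o$ has a publicly known strict priority order $\succ_o$ over $N$. A type $\theta_i\in\Theta_i$ of student $i$ is an arbitrary strict order over $O\cup\{\varnothing\}$, where $\varnothing$ means being unassigned. We describe a type by its list of acceptable schools, with the other schools placed below $\varnothing$ in a fixed order. Let $\Theta=\prod_i\Theta_i$.

A matching is \textit{stable} at $\theta$ if no student has an unacceptable school and no student prefers a school that is vacant or held by someone she outranks there. Let $f(\theta)$ be the outcome of student-proposing DA, and let $f_i(\theta)$ be the assignment of $i$. We use four classical facts. The matching $f(\theta)$ is stable, and every student weakly prefers it to every stable matching \citep{GS}. It does not depend on the order of applications \citep{MW}. The rule $f$ is strategy-proof \citep{DF,Roth}. All stable matchings assign the same set of students \citep{GaleSot}.

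\subsection{Gradual Mechanisms}

We use the mechanisms of \cite{WZ} and additionally allow a chance move.

\begin{definition}
A gradual mechanism is a finite dynamic game form with perfect recall in which:
\begin{enumerate}
\item play may begin with a chance move $\xi$, each of whose finitely many outcomes has positive probability;
\item at each decision node $h$ of student $i$, her actions partition $\Theta_i(h)$ into non-empty sets, where $\Theta_i(h)$ is her last action before $h$, or $\Theta_i$ if she has not yet moved;
\item each terminal history $z$ is assigned a matching.
\end{enumerate}
\end{definition}

Students may move simultaneously, and an information set may contain histories that follow different outcomes of $\xi$. Noisy messages and decoy questions are therefore allowed. Write $\Theta(h)=\prod_i\Theta_i(h)$ and $\Theta_{-i}(h)=\prod_{j\ne i}\Theta_j(h)$. By perfect recall, $\Theta_i(h)$ is constant on each information set $\hh$ of $i$, and we denote it by $\Theta_i(\hh)$.

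The mechanism is \textit{stable} if the matching at each $z$ is stable at every $\theta\in\Theta(z)$. It \textit{implements} $f$ if that matching equals $f(\theta)$ for every such $\theta$. A strategy is \textit{truthful} for $\theta_i$ if it selects the action containing $\theta_i$ whenever there is one.

\begin{definition}
\label{defic}
A gradual mechanism is incentive compatible if, for every student $i$, type $\theta_i$, strategy profile $s_{-i}$ of the others, and $o\in O\cup\{\varnothing\}$, a truthful strategy maximizes the probability of an assignment that $\theta_i$ ranks weakly above $o$. It is ex-post incentive compatible if this holds whenever $s_{-i}$ is truthful for some $\theta_{-i}$.
\end{definition}

Without chance, incentive compatibility is the weak dominance of truth-telling. With chance, it is first-order stochastic dominance, which is weaker than dominance for each outcome of $\xi$. Restricting attention to gradual mechanisms loses nothing. Any finite game form with perfect recall in which each type has a dominant strategy becomes gradual once unused actions are deleted and the rest are labeled by the types that use them \citep{Li,WZ}.

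The \textit{length} of a terminal history is the sum, over the students' decisions along it, of $\log_2$ of the number of available actions. The \textit{cost} of a mechanism is the maximum over $\theta$ of the expected length under truth-telling. The administrator's messages are free. The direct mechanism costs $n\log_2 (n+1)!\le n^2\log_2(n+1)$.

Suppose that $\theta$ is drawn from a distribution $\lambda$, independently of $\xi$, and that everyone is truthful. We say that the mechanism \textit{elicits} $H(z\mid\xi)$ bits under $\lambda$, where $H$ is Shannon entropy. This equals the mutual information between the type profile and everything the administrator observes.

\subsection{Preliminary Results}

The first proposition collects standard observations. Part (i) is essentially due to \cite{AB}.

\begin{proposition}
\label{propbasic}
(i) A stable and incentive compatible gradual mechanism implements $f$. (ii) A gradual mechanism implementing $f$ is ex-post incentive compatible. (iii) Under any distribution, the number of bits that a mechanism elicits is at most its cost.
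\end{proposition}

For an information set $\hh$ of student $i$, let $\pi_{\hh}(\theta_{-i})$ be the probability that $\hh$ is reached when the others are truthful for $\theta_{-i}$ and $i$ takes the actions leading to $\hh$. By perfect recall, this is the probability of reaching $\hh$ under truth-telling for any of her types in $\Theta_i(\hh)$.

\begin{proposition}
\label{propreact}
Consider an incentive compatible gradual mechanism implementing $f$, an information set $\hh$ of student $i$, and types $t,t'\in\Theta_i(\hh)$. Let $\theta_{-i}$ and $\theta'_{-i}$ differ only in the type of student $j$. Suppose that both $\theta_j$ and $\theta'_j$ strictly prefer every element of
\[
\{f_j(t,\theta_{-i}),\,f_j(t,\theta'_{-i})\}
\quad\text{to every element of}\quad
\{f_j(t',\theta_{-i}),\,f_j(t',\theta'_{-i})\}.
\]
Then $\pi_{\hh}(\theta_{-i})=\pi_{\hh}(\theta'_{-i})$.
\end{proposition}

Thus, as long as $i$ can still hurt $j$ under either of two reports, she must learn nothing about which report $j$ made, not even statistically. The proof uses the reacting strategy from Theorem 2 and Proposition 7 of \cite{WZ}.

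\section{The Lower Bound}
\label{secbound}

We first describe a submarket in which rejection chains can be aimed at many different students. We then determine what its applicants can be told and what they must report. Finally, we give a condition on priorities under which a large submarket of this kind exists.

\subsection{Two-Block Submarkets}

\begin{definition}
\label{defsub}
A two-block submarket consists of the following schools and students, all distinct. The schools are $e,e',w_1,w_2$, two blocks $Y_1,Y_2$ of $m\ge1$ schools each, and a home school $x_i$ for each applicant $i$. The students are two leaders $d,d'$, two trailers $g_1,g_2$, an incumbent $k_y$ for each $y\in Y=Y_1\cup Y_2$, and a set $I$ of applicants. Each applicant has a set $E_i\subseteq Y$ of schools for which she is eligible. For all $a\in\{1,2\}$, $y\in Y_a$, and $i\in I$:
\begin{enumerate}
\item $g_a\succ_e d$ and $g_a\succ_{e'}d'$;
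\item $d'\succ_y k_y\succ_y g_a$, and $k_y\succ_y i\succ_y g_a$ if $y\in E_i$;
\item $d\succ_{w_a}k_y\succ_{w_a}g_a$;
\item $d\succ_{x_i} i$.
\end{enumerate}
The size of the submarket is $\sigma=\frac1{4m}\sum_{i\in I}|E_i\cap Y_1|\,|E_i\cap Y_2|$.
\end{definition}

Fix such a submarket. Call a profile \textit{admissible} if the students outside it list no school, the students inside it have lists as in the table below, and at most one school in each block is open. A school $y\in Y_a$ is \textit{open} if its incumbent ranks $w_a$ first.

\begin{center}
\begin{tabular}{ll}
\toprule
Student & List\\
\midrule
leader $d$ & $(e,u)$ for some $u\in\{w_1,w_2\}\cup\{x_i:i\in I\}$\\
leader $d'$ & $(e',u')$ for some $u'\in Y$\\
incumbent $k_y$, $y\in Y_a$ & $(y,w_a)$ or $(w_a,y)$\\
applicant $i$ & some $T_i\subseteq E_i$ in a fixed order, then $x_i$\\
trailer $g_a$ & $Y_a\cup\{w_a\}$ in a fixed order, then $e$, then $e'$\\
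\bottomrule
\end{tabular}
\end{center}

Write $t_i(T_i)$ for the applicant's type in the table. An admissible profile is \textit{quiet} if no applicant lists an open school. At a quiet profile the leaders keep their first choices, so $u$ and $u'$ play no role. If an applicant lists an open school, they determine where the resulting rejection chain goes.

\begin{proposition}
\label{propchains}
At a quiet profile, DA gives every leader and every incumbent her first choice and every applicant her home school. Suppose that one applicant $i$ then switches to a type $t_i(T')$ such that $T'$ contains an open school of $Y_a$, and let $b=3-a$. At the new profile:
\begin{enumerate}
\item[(i)] $d$ does not get $e$;
\item[(ii)] if $u=x_l$ for an applicant $l\ne i$, then $l$ is unassigned;
\item[(iii)] if $u=w_b$, then $d'$ does not get $e'$;
\item[(iv)] if $u=w_b$ and $u'\in Y_b$, then $k_{u'}$ is unassigned.
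\end{enumerate}
\end{proposition}

\subsection{What an Applicant Can Be Told}

Say that a report $A\subseteq\Theta_i$ of applicant $i$ \textit{rules out} a school $y\in E_i$ if $A$ contains no type $t_i(T)$ with $y\in T$.

\begin{proposition}
\label{propblind}
Consider an incentive compatible gradual mechanism implementing $f$. Fix an applicant $i$, schools $p\in E_i\cap Y_1$ and $q\in E_i\cap Y_2$, and a type $t=t_i(T)$ with $p,q\notin T$. Let $(t,\theta_{-i})$ be a quiet profile whose only open school is $p$, and let $(t,\theta'_{-i})$ be a quiet profile whose only open school is $q$. If $t\in\Theta_i(\hh)$ and $\Theta_i(\hh)$ rules out neither $p$ nor $q$, then $\pi_{\hh}(\theta_{-i})=\pi_{\hh}(\theta'_{-i})$.
\end{proposition}

The proof joins the two profiles by a path on which one student changes her type at a time. Before each change, we aim the rejection chain at that student, so that Proposition \ref{propreact} applies. Aiming the chain is itself a change in a leader's type, and it is covered by parts (i) and (iii) of Proposition \ref{propchains}. Two blocks are needed because an open school in one block threatens the incumbents of the other. Note that the two profiles may differ arbitrarily in the other applicants' lists. This prevents the administrator from hinting at the open school by circulating their answers.

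\subsection{What an Applicant Must Report}

Define a distribution $\lambda$ over quiet profiles as follows. Fix $u$ and $u'$ arbitrarily. Draw a single open school $p$ uniformly from $Y$. Then draw the sets $T_i$ independently, with $T_i$ uniform among the subsets of $E_i\setminus\{p\}$.

\begin{proposition}
\label{propcount}
If the priorities contain a two-block submarket of size $\sigma$, then every stable and incentive compatible gradual mechanism elicits at least $\sigma$ bits under $\lambda$.
\end{proposition}

Every applicant who is eligible for the open school must rule it out before the mechanism stops. By Proposition \ref{propblind}, whether she rules out $p$ before $q$ cannot depend on which of the two is open. On average, then, she rules out a constant fraction of her eligible schools in the other block, and each of these reveals one bit.

\subsection{Wide Double Cycles}

\begin{definition}
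For $\alpha>0$, an $\alpha$-wide double cycle consists of four distinct students $d,d',g_1,g_2$ such that:
\begin{enumerate}
\item at two or more schools, both $g_1$ and $g_2$ outrank both $d$ and $d'$;
\item at $\alpha n$ or more schools, at least $\alpha n$ students rank below both $d$ and $d'$ and above both $g_1$ and $g_2$.
\end{enumerate}
\end{definition}

The students in between may vary from school to school. An averaging argument extracts from such a cycle a two-block submarket of quadratic size, which yields our main result.

\begin{theorem}
\label{theomain}
For every $\alpha>0$ there are $\delta>0$ and $n_0$ such that, if $n\ge n_0$ and the priorities contain an $\alpha$-wide double cycle, then there is a distribution $\lambda$ on $\Theta$ with the following properties.
\begin{enumerate}
\item[(i)] Every stable and incentive compatible gradual mechanism elicits at least $\delta n^2$ bits under $\lambda$. In particular, its cost is at least $\delta n^2$.
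\item[(ii)] On the support of $\lambda$, the rule $f$ takes at most $n$ values. Moreover, some ex-post incentive compatible gradual mechanism implements $f$ and has length at most $2n$ at every profile in the support.
\end{enumerate}
\end{theorem}

For example, if every question asks for a favorite option from a menu, then $\Omega(n^2/\log n)$ questions are needed. Up to a logarithmic factor, no choice of menus improves in the worst case on having students apply to schools one by one.

\section{Applications}
\label{secapp}

\subsection{An Application to Reserved Seats}

Let $N=\{1,\dots,n\}$. Suppose that a set $C$ of $c$ \textit{exceptional} schools have arbitrary priorities, while every other school is \textit{regular} and has the priority $1\succ2\succ\dots\succ n$. The \textit{predecessors} of student $k$ are the students $1,\dots,k-1$. Let $\mu^k$ be the DA outcome when only students $1,\dots,k$ take part, and let $V_k$ be the set of regular schools that are vacant in $\mu^{k-1}$.

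\begin{definition}
In the vacancy mechanism, students move once each, in the order $1,\dots,n$. Student $k$ observes only $V_k$. She reports her ranking of $V_k\cup C\cup\{\varnothing\}$ from the top, and stops as soon as she has named $\varnothing$ or $c+1$ regular schools. The outcome is $\mu^n$.
\end{definition}

Part (i) of the next theorem includes the claim that these short reports determine each $V_k$ and $\mu^n$.

\begin{theorem}
\label{theothreshold}
Suppose that all but $c$ schools are regular.
\begin{enumerate}
\item[(i)] The vacancy mechanism implements $f$, is ex-post incentive compatible, and has cost at most $(2c+1)\,n\log_2(n+1)$.
\item[(ii)] If $c\le1$, it is incentive compatible.
\item[(iii)] If $c=2$, $n\ge8$, and both exceptional schools rank students $n-1$ and $n$ above students $1$ and $2$, then every stable and incentive compatible gradual mechanism has cost at least $(n-7)^2/32$.
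\end{enumerate}
\end{theorem}

With one exceptional school, a student has at most two options that she may win and later lose: that school, and one regular school to which a displaced predecessor could retreat. If she ends up with either of them, later students see the same vacancies, so they cannot react to her choice between the two. With two exceptional schools, she can lose two regular schools in turn, and the vacancies reveal which of them she chose. Part (iii) shows that no redesign of the questions or messages repairs this cheaply.

\subsection{An Application to Diverse Priorities}

Define the \textit{disagreement} of a priority profile as the probability that two schools rank two students in opposite orders, when the schools and students are drawn uniformly and independently.

\begin{theorem}
\label{theodiverse}
For every $\varepsilon>0$ there are $\delta>0$ and $n_0$ such that, if $n\ge n_0$ and the disagreement is at least $\varepsilon$, then conclusions (i) and (ii) of Theorem \ref{theomain} hold for some $\lambda$. The disagreement is at least $1/4$ for all but a fraction $4/n$ of priority profiles.
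\end{theorem}

Hence a stable mechanism with dominant truth-telling can have cost $o(n^2)$ only if the disagreement among schools vanishes. By Theorem \ref{theothreshold}(iii), even that is not enough.

\section{Conclusion}
\label{seccon}

Feedback lets a dynamic mechanism ask less, and feedback is what dominance restricts. We have shown that in stable matching this conflict is severe. Under almost all priorities, and under a common ranking with two suitably reserved seats, the direct mechanism has optimal worst-case cost up to a logarithmic factor. A designer who wants short reports at every profile of such a market must relax either exact stability or dominance.

Several questions remain open. We have not closed the gap between $n^2$ and $n^2\log n$. Wide double cycles are sufficient for a quadratic cost, but we do not claim that they are necessary. Our theorems concern one-seat schools, and we have not determined the cost per student when schools are few and large. Finally, it would be useful to know the cost of dominance for top trading cycles, for which \cite{WZ} construct incentive compatible gradual mechanisms.

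\appendix
\clearpage
{\centering\LARGE{Appendix}\par}

\section{Proofs}
\subsectionfont{\normalfont\fontsize{12}{13}\selectfont}

\subsection{Proofs for Section \ref{secframe}}

\begin{proof}[Proof of Proposition \ref{propbasic}]
(i) Fix $\theta$ and $i$. If $f_i(\theta)=\varnothing$, then $i$ is unassigned in every stable matching. Otherwise let $o=f_i(\theta)$, and let $\theta'_i$ list only $o$. The matching $f(\theta)$ is stable at $(\theta'_i,\theta_{-i})$. Hence every stable matching at that profile assigns $i$, necessarily to $o$. So $i$ obtains $o$ with certainty by imitating $\theta'_i$ against truthful opponents. By incentive compatibility, truth-telling gives her at least $o$ with certainty. No stable matching gives her more, so she gets $o$.

(ii) Fix $\xi$, and let the others be truthful for $\theta_{-i}$. Any strategy of $i$ leads to a terminal history $z$ with $\theta_{-i}\in\Theta_{-i}(z)$. Her assignment is then $f_i(\theta'_i,\theta_{-i})$ for any $\theta'_i\in\Theta_i(z)$, and the claim follows from the strategy-proofness of $f$.

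(iii) Let $\ell(z)$ be the length of $z$. Given $\xi$, the number $2^{-\ell(z)}$ is the probability of $z$ when all actions are chosen uniformly at random, so these numbers sum to one. Gibbs' inequality gives $H(z\mid\xi)\le\mathbb E[\ell(z)]$, which is at most the cost.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propreact}]
Let $s_i$ be truthful for $t'$ at $\hh$ and its successors, and truthful for $t$ elsewhere. This strategy takes the actions leading to $\hh$, because they all contain $t$. They also contain $t'$. Thus $i$'s final report contains $t'$ if play reaches $\hh$, and it contains $t$ otherwise.

Let $i$ play $s_i$, and let the students other than $i$ and $j$ be truthful. If $j$ is truthful for $\theta_j$, she gets $f_j(t',\theta_{-i})$ with probability $\pi_{\hh}(\theta_{-i})$ and $f_j(t,\theta_{-i})$ otherwise. If she is truthful for $\theta'_j$, the same holds with $\theta'_{-i}$ in place of $\theta_{-i}$. Apply Definition \ref{defic} to type $\theta_j$, taking for $o$ the worse of $f_j(t,\theta_{-i})$ and $f_j(t,\theta'_{-i})$. This gives $1-\pi_{\hh}(\theta_{-i})\ge1-\pi_{\hh}(\theta'_{-i})$. Type $\theta'_j$ gives the reverse inequality.
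\end{proof}

\subsection{Proofs for Section \ref{secbound}}

\begin{proof}[Proof of Proposition \ref{propchains}]
We may order the applications in DA as we like. At a quiet profile, let the leaders and incumbents apply first. Their first choices are distinct, so all are held. Each applicant $l$ is then rejected by every school in $T_l$, which holds its incumbent, and she is held at $x_l$. Exactly one school of $Y_a\cup\{w_a\}$ holds no incumbent: the open school of $Y_a$ if there is one, and $w_a$ otherwise. The trailer $g_a$ is rejected until she reaches this school, and DA stops. This proves the first statement.

Now let $i$ switch to $t_i(T')$, and let $p\in T'\cap Y_a$ be open. Run the steps above without $i$, and then let $i$ apply.

(i) She is rejected until she reaches the first open school on her list, where she displaces a trailer. The other schools that this trailer ranks above $e$ hold incumbents who outrank her. So she applies to $e$ and displaces $d$.

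(ii) Next, $d$ applies to $x_l$ and displaces $l$, who has then exhausted her list.

(iii) Here $d$ applies to $w_b$, where she outranks $g_b$ and every incumbent of $Y_b$. Hence every incumbent $k_y$ with $y\in Y_b$ applies to $y$ at some point. Since $p$ is the only open school in $Y_a$, every school of $Y\setminus\{p\}$ receives an application from its incumbent. Also, $w_a$ receives an application from $k_p$. Therefore none of $i,g_1,g_2$ ends up at a school of $Y\cup\{w_1,w_2\}$ other than $p$. In particular, $i$ applies to $p$ at some point. She outranks $g_a$ there, and $g_b$ does not list $p$. So both trailers apply to $e$. One of them is rejected and applies to $e'$, where she displaces $d'$.

(iv) In the same run, $d'$ applies to $u'$, where she outranks $k_{u'}$. Thus $k_{u'}$ obtains neither $u'$ nor $w_b$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propblind}]
Keep the type of $i$ equal to $t$. Take two quiet profiles at which a school $y\in\{p,q\}$ is open, and let $Y_b$ be the block not containing $y$. Since $y$ is not ruled out, $\Theta_i(\hh)$ contains a type $t'=t_i(T')$ with $y\in T'$. We claim that $\pi_{\hh}$ is the same at the two profiles if they differ by one of the following moves.
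\begin{enumerate}
\item[(M1)] Change $u$.
\item[(M2)] When $u=x_l$ for an applicant $l\ne i$, change $T_l$.
\item[(M3)] When $u=w_b$, change $u'$.
\item[(M4)] When $u=w_b$ and $u'\in Y_b$, reverse the list of $k_{u'}$.
\end{enumerate}
By Proposition \ref{propchains}, the student whose type changes fares as follows at both profiles.
\begin{center}
\begin{tabular}{llll}
\toprule
Move & Student & If $i$ has type $t$ & If $i$ has type $t'$\\
\midrule
(M1) & $d$ & $e$ & not $e$\\
(M2) & $l$ & $x_l$ & $\varnothing$\\
(M3) & $d'$ & $e'$ & not $e'$\\
(M4) & $k_{u'}$ & $u'$ or $w_b$ & $\varnothing$\\
\bottomrule
\end{tabular}
\end{center}
In each row, both types of that student strictly prefer every assignment in the third column to every assignment in the fourth. Proposition \ref{propreact} gives the claim.

It remains to pass from $\theta_{-i}$ to $\theta'_{-i}$ by these moves. Steps 1 and 2 use $y=p$, and Steps 3 and 4 use $y=q$.
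\begin{enumerate}
\item For each applicant $l\ne i$ in turn, set $u=x_l$ and then make $T_l$ empty.
\item Set $u=w_2$, set $u'=q$, and open $q$ by (M4). The profile remains quiet because $q\notin T$ and every other $T_l$ is empty.
\item Set $u=w_1$, set $u'=p$, and close $p$ by (M4). Then give $u'$ its value in $\theta'_{-i}$.
\item For each applicant $l\ne i$ in turn, set $u=x_l$ and give $T_l$ its value in $\theta'_{-i}$, which does not contain $q$. Finally, give $u$ its value in $\theta'_{-i}$.
\end{enumerate}
Every profile on this path is quiet, and the path ends at $\theta'_{-i}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propcount}]
By Proposition \ref{propbasic}, the mechanism implements $f$.

\medskip
\noindent\textit{Step 1.} Take $i,p,q,t,\theta_{-i},\theta'_{-i}$ as in Proposition \ref{propblind}. We show that, with probabilities taken over $\xi$,
\begin{equation}
\label{eqpair}
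\Pr[\Theta_i(z)\text{ rules out }q\mid t,\theta_{-i}]
+\Pr[\Theta_i(z)\text{ rules out }p\mid t,\theta'_{-i}]\ \ge\ 1 .
\end{equation}
Let $\mathcal H$ consist of the information sets $\hh$ of $i$ such that $t\in\Theta_i(\hh)$, the set $\Theta_i(\hh)$ rules out neither $p$ nor $q$, and the action at $\hh$ containing $t$ rules out at least one of them. Reports shrink along any play, so a play meets at most one member of $\mathcal H$.

The initial set $\Theta_i$ rules out neither school. At $(t,\theta_{-i})$, the final report of $i$ rules out $p$. Otherwise $\Theta(z)$ would contain a profile at which $d$ gets $e$ and, by Proposition \ref{propchains}(i), a profile at which she does not. Hence $\sum_{\hh\in\mathcal H}\pi_{\hh}(\theta_{-i})=1$.

Let $\mathcal H_q\subseteq\mathcal H$ consist of the sets at which the action containing $t$ rules out $q$. The first term of \eqref{eqpair} is at least $\sum_{\hh\in\mathcal H_q}\pi_{\hh}(\theta_{-i})$. The second is at least $\sum_{\hh\in\mathcal H\setminus\mathcal H_q}\pi_{\hh}(\theta'_{-i})$. By Proposition \ref{propblind}, these two sums add up to one.

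\medskip
\noindent\textit{Step 2.} For distinct $y,y'\in E_i$, let $\rho_i(y,y')$ be the probability that $\Theta_i(z)$ rules out $y'$, given that $\lambda$ draws $y$ as the open school. Fix $p\in E_i\cap Y_1$ and $q\in E_i\cap Y_2$. Given that $p$ is open, the event $q\notin T_i$ has probability $1/2$, and on this event $T_i$ is uniform among the subsets of $E_i\setminus\{p,q\}$. The same holds with $p$ and $q$ exchanged. Inequality \eqref{eqpair} holds for each such subset, whatever the other applicants draw in the two cases. Averaging it gives
\[
\rho_i(p,q)+\rho_i(q,p)\ge\tfrac12 .
\]

\medskip
\noindent\textit{Step 3.} Let $y^*$ denote the random open school. Let $K(z,y^*)$ be the number of pairs $(i,y)$ such that $i\in I$, $y\in E_i\setminus\{y^*\}$, and $\Theta_i(z)$ rules out $y$. The history $z$ is reached only if $y\notin T_i$ for all these pairs. Given $\xi$ and $y^*$, these events are independent and have probability $1/2$ each. So $\Pr[z\mid\xi,y^*]\le2^{-K(z,y^*)}$, and
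\[
H(z\mid\xi)\ \ge\ H(z\mid\xi,y^*)\ \ge\ \mathbb E[K]
\ \ge\ \frac1{2m}\sum_{i\in I}\ \sum_{\substack{p\in E_i\cap Y_1\\ q\in E_i\cap Y_2}}\bigl(\rho_i(p,q)+\rho_i(q,p)\bigr)\ \ge\ \sigma. \qedhere
\]
\end{proof}

\begin{lemma}
\label{lemembed}
For every $\alpha>0$ there is $\delta>0$ such that, for large $n$, priorities with an $\alpha$-wide double cycle contain a two-block submarket of size at least $\delta n^2$.
\end{lemma}

\begin{proof}
Take the leaders and trailers from the cycle, and let $e,e'$ be two schools from its first condition. Let $Q$ be the set of schools from its second condition, so that $|Q|\ge\alpha n$ and $e,e'\notin Q$. Put $\beta=\alpha/3$ and $m=\lfloor\beta^5n/12\rfloor$. Among the students ranked between the leaders and the trailers at $y\in Q$, let $U_y$ be the highest $\lceil\beta n\rceil$ and $L_y$ the lowest $\lceil\beta n\rceil$. These two sets are disjoint. Here and below, $n$ is large in terms of $\alpha$.

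\medskip
\noindent\textit{Choice of $w_1,w_2$.} Let $\varphi_k$ be the fraction of schools $y\in Q$ with $k\in U_y$. For $y,w_1,w_2$ drawn uniformly and independently from $Q$, convexity gives
\[
\mathbb E\,|U_y\cap U_{w_1}\cap U_{w_2}|=\sum_{k\in N}\varphi_k^3\ge\beta^3n .
\]
The event $w_1=w_2$ contributes at most $n/|Q|\le1/\alpha$. So we can fix distinct $w_1,w_2$ for which the expectation over $y$ is at least $3\beta^3n/4$. The intersection never exceeds $n$, so it has size at least $\beta^3n/4$ for at least a fraction $\beta^3/2$ of the schools $y\in Q$. Let $Q'$ consist of these schools, excluding $w_1$ and $w_2$. Then $|Q'|\ge\beta^4n$.

\medskip
\noindent\textit{Choice of applicants.} On average, a student belongs to $L_y$ for at least a fraction $\beta$ of the schools $y\in Q'$. Hence at least $\beta n/2$ students do so for at least a fraction $\beta/2$. Let $I$ consist of $m$ of them. Since $m\le\beta|Q'|/12$, we can greedily choose distinct home schools $x_i\in Q'$ with $i\in L_{x_i}$. Let $Q''$ be the rest of $Q'$. Then $|Q''|\ge 2m$, and each $i\in I$ belongs to $L_y$ for at least $\beta|Q'|/2-m\ge\beta|Q''|/3$ schools $y\in Q''$.

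\medskip
\noindent\textit{Choice of blocks.} Draw disjoint $m$-element sets $Y_1,Y_2\subseteq Q''$ uniformly at random, and put $E_i=\{y\in Y:i\in L_y\}$. Two distinct random schools of $Q''$ both satisfy $i\in L_y$ with probability at least $\beta^2/10$. So for some choice of the blocks,
\[
\sum_{i\in I}|E_i\cap Y_1|\,|E_i\cap Y_2|\ge\beta^2m^3/10 .
\]

\medskip
\noindent\textit{Choice of incumbents.} For each $y\in Y$, the set $U_y\cap U_{w_1}\cap U_{w_2}$ has at least $\beta^3n/4\ge3m$ members. So we can greedily choose the $2m$ incumbents $k_y$ from these sets, distinct from each other and from the $m$ applicants.

All conditions of Definition \ref{defsub} hold by construction, and $\sigma\ge\beta^2m^2/40$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theomain}]
Let $\lambda$ be the distribution associated with the submarket of Lemma \ref{lemembed}. Part (i) follows from Propositions \ref{propcount} and \ref{propbasic}(iii).

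For part (ii), the proof of Proposition \ref{propchains} shows that on the support of $\lambda$, the matching $f(\theta)$ depends only on the open school. Consider the following mechanism. Each incumbent says whether her list is $(y,w_a)$, $(w_a,y)$, or neither. Every other student outside $I$ says whether she has the type that $\lambda$ prescribes. If the answers fit a single open school $p$, then $p$ is announced, and each applicant says whether her type is $t_i(T)$ for some $T\subseteq E_i\setminus\{p\}$. If all say yes, the mechanism stops with the matching determined by $p$. In every other case, all students report their types. This mechanism implements $f$, so it is ex-post incentive compatible. On the support of $\lambda$, it uses at most two bits per student.
\end{proof}

\subsection{Proofs for Section \ref{secapp}}

\begin{proof}[Proof of Theorem \ref{theothreshold}(i)]
Run DA by admitting students in the order $1,\dots,n$, letting each rejection chain finish before the next student enters. The state just before $k$ enters is $\mu^{k-1}$. From then on, every regular school outside $V_k$ holds a predecessor of $k$. Applications by $k$ to those schools are rejected at once and can be skipped.

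In $\mu^{k-1}$, the predecessors of $k$ hold these regular schools and at most $c$ exceptional schools. Those who are unassigned have exhausted their lists. So at any later time, at most $c$ schools of $V_k$ hold predecessors of $k$. A regular school that rejects $k$ holds a predecessor from then on. Hence at most $c$ schools of $V_k$ ever reject $k$, and the run never uses more of her ranking than she reports.

By induction, the reports determine every $V_k$ and $\mu^n=f(\theta)$. Ex-post incentive compatibility follows from Proposition \ref{propbasic}(ii). A report has at most $2c+1$ entries, so each student has at most $(n+1)^{2c+1}$ actions.
\end{proof}

By \textit{serial choice} we mean that students, in increasing order, each take their favorite among $\varnothing$ and the remaining regular schools. In a stable matching, the students who hold no exceptional school are assigned as in serial choice among themselves, since each of them would block with any better regular school not held by a predecessor.

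\begin{lemma}
\label{lemserial}
Suppose that a group of students takes the set $L$ of schools under serial choice. If one student is removed, the others take either $L$ or $L$ minus one school.
\end{lemma}

\begin{proof}
Compare the two runs turn by turn. After the removed student's turn, the schools available in the new run are those of the old run together with at most one extra school. Each later student either makes her old choice or takes the extra school. In the latter case, her old choice, unless it is $\varnothing$, becomes the extra school. So the relation between the two runs persists to the end.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theothreshold}(ii)]
If $c=0$, each student receives the option she names, and the claim is immediate. Let $C=\{e\}$. Fix a student $j$, her type $\theta_j$, strategies $s_{-j}$ of the others, and a deviation $s_j$. Let $z$ be the terminal history of $(s_j,s_{-j})$, and pick $(\theta'_j,\theta_{-j})\in\Theta(z)$.

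Let $L$ be the set of schools that $j$'s predecessors take under serial choice, given their types in $\theta_{-j}$. Call $\varnothing$ and the regular schools outside $L$ \textit{safe}. The next two claims hold at any type profile in which the predecessors have these types.

\medskip
\noindent\textit{Claim 1.} For every $k\ge j$, student $j$ weakly prefers her assignment in $\mu^k$ to every safe option.

By Lemma \ref{lemserial}, the predecessors hold no safe school in $\mu^k$. The claim follows from stability.

\medskip
\noindent\textit{Claim 2.} If $j$'s assignment in $\mu^n$ is not safe, then for every $k\ge j$, students $1,\dots,j$ hold exactly $L\cup\{e\}$ in $\mu^k$.

By Claim 1, $j$ strictly prefers her assignment in $\mu^n$ to every safe option. She is weakly better off in $\mu^k$, so her assignment there lies in $L\cup\{e\}$. If it is $e$, then no predecessor holds $e$, and the predecessors hold $L$. If it lies in $L$, then some predecessor holds $e$, and by Lemma \ref{lemserial} the others hold the rest of $L$. This proves the claim.

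\medskip
In the situation of Claim 2, $V_{j+1}$ is the set of safe schools, and the later students are assigned by serial choice from it. Thus $V_{j+1},\dots,V_n$ are determined by the types of the students other than $j$.

The deviation gives $j$ the assignment $x=f_j(\theta'_j,\theta_{-j})$. By strategy-proofness, $\theta_j$ weakly prefers $x^*=f_j(\theta_j,\theta_{-j})$ to $x$. When $j$ is truthful against $s_{-j}$, her predecessors report as they do in $z$. So Claim 1 shows that truth-telling is at least as good as every safe option. If $x$ or $x^*$ is safe, we are done.

Otherwise, by Claim 2, the truthful plays at $(\theta'_j,\theta_{-j})$ and $(\theta_j,\theta_{-j})$ show each student $k\ne j$ the same set $V_k$. The first of these plays is $z$, so $s_k$ responds to $V_k$ with the truthful report of $\theta_k$. Hence truth-telling by $j$ against $s_{-j}$ produces the second play, and she receives $x^*$.
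\end{proof}

\begin{proof}[Proof of Theorem \ref{theothreshold}(iii)]
Let $m=\lfloor(n-4)/4\rfloor\ge(n-7)/4$. Take students $1,2$ as leaders, the next $2m$ students as incumbents, the next $n-4-2m\ge2m$ students as applicants, and students $n-1,n$ as trailers. Let $e,e'$ be the exceptional schools. The $n-2$ regular schools are exactly enough for $Y_1$, $Y_2$, $w_1$, $w_2$, and the home schools. With $E_i=Y$ for every applicant, Definition \ref{defsub} holds and
\[
\sigma=|I|\,m/4\ge m^2/2\ge(n-7)^2/32 .
\]
Now apply Propositions \ref{propcount} and \ref{propbasic}(iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theodiverse}]
Put $\alpha=(\varepsilon/4)^4/2$. By Theorem \ref{theomain}, the first statement follows once we find an $\alpha$-wide double cycle for large $n$.

Write $i\gg_o j$ if $i\succ_o j$ and at least $\varepsilon n/8$ students rank between them at $o$. Draw schools $o,o'$ and students $i,j$ uniformly and independently. By symmetry, $\Pr[i\succ_o j\text{ and }j\succ_{o'}i]\ge\varepsilon/2$. The probability that $i\succ_o j$ holds while $i\gg_o j$ fails is at most $\varepsilon/8+1/n\le\varepsilon/4$. Hence the set
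\[
\Gamma_{o,o'}=\{(i,j)\in N\times N:\ i\gg_o j\text{ and }j\succ_{o'}i\}
\]
has expected density at least $\varepsilon/4$.

Draw $d,d',g_1,g_2$ uniformly and independently from $N$. If a subset of $N\times N$ has density $\gamma$, two applications of the Cauchy--Schwarz inequality show that it contains $\{d,d'\}\times\{g_1,g_2\}$ with probability at least $\gamma^4$. By Jensen's inequality over $(o,o')$,
\[
\Pr\bigl[\{d,d'\}\times\{g_1,g_2\}\subseteq\Gamma_{o,o'}\bigr]\ge(\varepsilon/4)^4=2\alpha .
\]
On this event, $\{d,d'\}$ and $\{g_1,g_2\}$ are disjoint. The probability that $d=d'$ or $g_1=g_2$ is at most $2/n\le\alpha$. So we can fix four distinct students for whom the event has probability at least $\alpha$ over $(o,o')$. Then, at $\alpha n\ge2$ or more schools, both $g_1$ and $g_2$ outrank both $d$ and $d'$. Also, at $\alpha n$ or more schools, at least $\varepsilon n/8\ge\alpha n$ students rank below both $d$ and $d'$ and above both $g_1$ and $g_2$. This is an $\alpha$-wide double cycle.

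For the second statement, note that if a fraction $r$ of the schools rank $i$ above $j$, then two random schools disagree on this pair with probability $2r(1-r)\le1/2$. So the disagreement $\Delta$ is at most $1/2$. Under uniformly random priorities, $\mathbb E[\Delta]=(1-1/n)^2/2\ge1/2-1/n$. Markov's inequality applied to $1/2-\Delta$ gives $\Pr[\Delta<1/4]\le4/n$.
\end{proof}

\clearpage
\end{document}
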